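# A Short Proof that Slow Feature Analysis Minimizes a Bound on the Value Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear *reinforcement learning* (RL) needs basis functions, and these must often be chosen before the reward is known. The main theorem of Böhmer et al. (2013) states that *slow feature analysis* (SFA) minimizes an upper bound on the value approximation error, averaged over white noise rewards. The published argument passes through nine optimization problems and uses five lemmas. This article derives the theorem in three displayed lines from the inequalities of Jensen and Cauchy-Schwarz. The proof covers finite and continuous state spaces, non-reversible chains, every discount factor in $(0,1)$ and arbitrary function sets. In addition, it (i) makes the bound explicit, (ii) yields the best bound that can be expressed through the SFA objective and (iii) avoids a step of the original argument that fails on a chain with four states.

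**Keywords:** reinforcement learning, slow feature analysis, value function approximation, optimal basis functions

## 1. Introduction

Linear RL algorithms, such as *least-squares temporal difference learning* (LSTD, Bradtke and Barto, 1996), search for a value function in the span of $p$ *basis functions*. An agent that faces many tasks in one environment would like to construct this span only once. Böhmer et al. (2013, Definition 12) call a basis *optimal* if it minimizes the mean squared distance between its span and the true value function. Their Theorem 13 links this criterion to *slow feature analysis* (SFA, Wiskott and Sejnowski, 2002): for the sampling policy and white noise rewards, SFA minimizes an upper bound on it.

We give a shorter proof, which rests on one observation. Every feature is the value function of some reward, and *a slow feature is the value function of a small reward*. The map from rewards to values therefore has a large gain in the direction of that feature, and random rewards produce values with a large component along it.

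### 1.1 Earlier Work

The closest work is the original proof (Böhmer et al., 2013, Appendix A), which is the only one known to us. We keep its first steps, which express the criterion through the adjoint of the map from rewards to values. We also keep its idea of bounding a squared Bellman residual by slowness. The new part is the link between the two.

Later articles answer neighboring questions. In finite state spaces with unrestricted features, the exact optimum for isotropic rewards is spanned by singular vectors of the *successor representation* (Lyle et al., 2021; Le Lan et al., 2023). Ollivier (2025) determines optimal features for a different criterion, the regularized return of successor feature policies. Giorgi et al. (2026) bound the error of Laplacian features for a fixed reward in finite average-reward problems, in terms of spectral gaps. These statements do not contain the theorem considered here.

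Our tools are classical. That $f$ is the value of the reward $f-\gamma\hat P[f]$ is the telescoping identity behind *potential-based shaping* (Ng et al., 1999). That the squared temporal difference overestimates the squared Bellman residual is known from the *double sampling* problem (Baird, 1995). The Cauchy-Schwarz step is the usual proof of $\langle x,Mx\rangle\langle x,M^{-1}x\rangle\ge\|x\|^4$ for positive definite $M$.

### 1.2 Contributions

1. We prove the theorem of Böhmer et al. (2013) without auxiliary lemmas and with an explicit bound (Section 4.1).
2. We show that no smaller function of the SFA objective is a valid bound (Section 4.2).
3. We show that the step of the original proof which we bypass is incorrect as written (Section 4.3).

Sections 2 and 3 fix the setting. The first contribution does not depend on the other two.

## 2. Reinforcement Learning

### 2.1 Value Functions

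Fix a sampling policy and a discount factor $0<\gamma<1$. The policy induces an ergodic Markov chain with steady state distribution $\xi$ on a finite or continuous state space $\mathcal Z\subset\mathbb R^d$. Inner products, norms and adjoints refer to the real Hilbert space $L^2(\mathcal Z,\xi)$.

Let $(z,z')$ be one transition with $z\sim\xi$, so that $z'\sim\xi$ as well. The *transition operator* is $\hat P[f](z):=\mathbb E[f(z')\,|\,z]$. Jensen's inequality gives $\|\hat P[f]\|^2\le\mathbb E[f(z')^2]=\|f\|^2$. The series that defines the *value function* of a reward $r$,

$$v:=\hat\Theta[r],\qquad \hat\Theta:=\sum_{t=0}^\infty\gamma^t\hat P^t,$$

therefore converges in operator norm. Telescoping yields

$$\hat\Theta\hat A=\hat I,\qquad\text{where}\quad\hat A:=\hat I-\gamma\hat P. \tag{1}$$

### 2.2 White Noise Rewards

A *white noise* reward is a family of random variables $\langle r,f\rangle$, linear in $f\in L^2(\mathcal Z,\xi)$, with

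$$\mathbb E\big[\langle r,f\rangle^2\big]=\|f\|^2. \tag{2}$$

Gaussianity will not be needed. The corresponding value has the coefficients $\langle v,f\rangle=\langle r,\hat\Theta^*[f]\rangle$. In finite dimension this is the defining property of the adjoint. In infinite dimension, where white noise is not a square-integrable function, it is the meaning of $v=\hat\Theta[r]$.

## 3. Basis Function Construction

### 3.1 Slow Feature Analysis

SFA is formulated with averages along a training sequence. For a stationary ergodic chain and integrable $h(z,z')$, the averages $\frac1n\sum_{t<n}h(z_t,z_{t+1})$ converge almost surely to $\mathbb E[h(z,z')]$ (Birkhoff, 1931). On an infinite chain, the *slowness* of a function is thus

$$\mathcal S(f):=\mathbb E\big[(f(z')-f(z))^2\big].$$

Let $\mathcal F\subset L^2(\mathcal Z,\xi)$ be any set of functions. We call $\phi=(\phi_1,\dots,\phi_p)\in\mathcal F^p$ *admissible* if its entries are orthonormal and have zero mean. The *SFA solutions* are the admissible tuples that minimize $\sum_i\mathcal S(\phi_i)$. SFA also sorts the entries by slowness, which affects nothing below.

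### 3.2 The Optimality Criterion

Let $\phi$ be orthonormal and let $\hat\Pi^\phi$ be the orthogonal projection onto its span. For a fixed policy, the criterion of Böhmer et al. (2013) is the left hand side of

$$\mathbb E\big[\|v-\hat\Pi^\phi[v]\|^2\big]=\mathbb E\big[\|v\|^2\big]+J(\phi),\qquad J(\phi):=-\sum_{i=1}^p\mathbb E\big[\langle v,\phi_i\rangle^2\big]. \tag{3}$$

The equality is Pythagoras' theorem. The term $\mathbb E[\|v\|^2]$ does not involve the features, so bounding the criterion means bounding $J$. In infinite dimension that term diverges, and the criterion has to be read as $J$. The original proof discards the same term in its first step. Section 5.1 confirms this reading by a limit of finite errors.

## 4. Theoretical Analysis

This section states the results. Their proofs are collected in Appendix A.

### 4.1 Slowness Bounds the Criterion

The following is Theorem 13 of Böhmer et al. (2013), with the bound written out.

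**Theorem 1** *For an ergodic Markov chain, $0<\gamma<1$ and white noise rewards, every orthonormal tuple $\phi=(\phi_1,\dots,\phi_p)$ satisfies*

$$J(\phi)\;\le\;B(\phi):=-\frac{p^2}{D(\phi)},\qquad D(\phi):=p(1-\gamma)^2+\gamma\sum_{i=1}^p\mathcal S(\phi_i).$$

*For every function set $\mathcal F\subset L^2(\mathcal Z,\xi)$, the SFA solutions are exactly the admissible tuples that minimize this upper bound.*

**Proof** *see Appendix A.* ■

The quantity $D(\phi)=\sum_i\big(1+\gamma^2-2\gamma\langle\phi_i,\hat P[\phi_i]\rangle\big)$ is the expression that serves as the bound in the original proof. As $(D-p)^2\ge0$ implies $-p^2/D\le D-2p$, we also obtain

$$J(\phi)\le D(\phi)-2p.$$

Theorem 1 thus shows that the original expression bounds the criterion, up to an explicit additive constant.

The zero mean constraint plays no role in the inequality. For linear function sets it only sets aside the constant feature, and it can be removed from the comparison.

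**Corollary 2** *Let $\mathcal F$ be a linear space that contains the constant function $\mathbf 1$, and let $\phi$ be an SFA solution. Then $(\mathbf 1,\phi_1,\dots,\phi_p)$ minimizes the bound of Theorem 1 among all orthonormal $(p+1)$-tuples in $\mathcal F$.*

**Proof** *see Appendix A.* ■

### 4.2 Sharpness of the Bound

Minimizing an upper bound means little if the bound is needlessly loose. The slowness of a unit-norm feature lies in $[0,4]$, and in the interior of this range the short proof gives nothing away.

**Proposition 3** *Fix $p\ge1$, $0<\gamma<1$ and $0<s<4$. The supremum of $J(\phi)$, over all ergodic chains and all orthonormal zero mean $p$-tuples with $\sum_i\mathcal S(\phi_i)=ps$, equals $-p/\big((1-\gamma)^2+\gamma s\big)$.*

**Proof** *see Appendix A.* ■

This value is $B(\phi)$. Any better bound must therefore use more information than $p$, $\gamma$ and the SFA objective.

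### 4.3 Comparison with the Original Proof

Böhmer et al. (2013) rely on their Lemmas 4, 5, 14, 15 and 16. The elementary content of Lemmas 5, 14 and 15 remains here, in the few lines of Sections 2.1 and 3.1 and in the expansion of a square. The other two lemmas disappear.

Their Lemma 4 shows that $\hat P^*$ belongs to an ergodic transition kernel, and it is used to estimate $\|\hat A^*[\phi_i]\|$. We estimate $\|\hat A[\phi_i]\|$ instead, which involves only the forward chain.

Their Lemma 16 is used to replace the maximization of $\sum_i\|\hat\Theta^*[\phi_i]\|^2$ by the minimization of $\sum_i\|\hat A^*[\phi_i]\|^2$, on the grounds that both have the same solutions. The substitution in the proof of that lemma, however, changes the optimizing function.

**Proposition 4** *There are an ergodic chain with four states and a linear space $\mathcal F$ of zero mean functions such that, for every $0<\gamma<1$, no two of the following problems over unit-norm $h\in\mathcal F$ share a solution: (i) maximize $\|\hat\Theta^*[h]\|$, (ii) minimize $\|\hat A^*[h]\|$, (iii) minimize $\mathcal S(h)$.*

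**Proof** *see Appendix A.* ■

The difference between (i) and (ii) invalidates this step of the original proof. Our argument needs no such equivalence, because it compares $J$ and $B$ at the same tuple. Problem (i) is the minimization of $J$, so the difference between (i) and (iii) shows that SFA need not minimize the criterion itself.

## 5. Discussion

### 5.1 Continuous State Spaces

By (1), every unit-norm $f$ satisfies $1=\|\hat A^*\hat\Theta^*[f]\|\le(1+\gamma)\|\hat\Theta^*[f]\|$. Each direction orthogonal to the features therefore adds at least $(1+\gamma)^{-2}$ to the mean squared error. In infinite dimension this error is infinite for *every* finite basis, so subtracting the constant in (3) cannot be avoided.

The subtraction can be carried out with finite quantities. Let $(e_k)$ be an orthonormal basis and $\hat Q_N$ the projection onto its first $N$ elements. The truncated reward $r_N:=\sum_{k\le N}\langle r,e_k\rangle e_k$ and its value $v_N:=\hat\Theta[r_N]$ are square-integrable, and $\langle v_N,\phi_i\rangle=\langle r,\hat Q_N\hat\Theta^*[\phi_i]\rangle$. By (2),

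$$\mathbb E\big[\|v_N-\hat\Pi^\phi[v_N]\|^2\big]-\mathbb E\big[\|v_N\|^2\big]=-\sum_{i=1}^p\|\hat Q_N\hat\Theta^*[\phi_i]\|^2\;\xrightarrow{N\to\infty}\;J(\phi).$$

Hence $-J(\phi)$ is the amount of error that the features remove, whichever basis is used for the truncation.

### 5.2 Scope

The inequality in Theorem 1 uses only that $\xi$ is invariant. Ergodicity serves to identify $\mathcal S$ with an average along one training sequence. If the SFA infimum is not attained in $\mathcal F$, the SFA objective and $B$ still have the same minimizing sequences. Like the original theorem, the result concerns the sampling policy and says nothing about the policies visited by policy iteration.

## 6. Summary

Slowness bounds the norm of the reward whose value is a given feature. The Cauchy-Schwarz inequality turns this into a lower bound on how much of a random value function the feature captures. Together these two facts prove the main theorem of Böhmer et al. (2013) in full generality, with a bound that is optimal among functions of the SFA objective.

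## Appendix A. Proofs of Section 4

*Theorem 1 (restated): Every orthonormal $\phi$ satisfies $J(\phi)\le-p^2/D(\phi)$, and the admissible minimizers of this bound are the SFA solutions.*

**Proof** The white noise property (2) gives

$$-J(\phi)=\sum_{i=1}^p\mathbb E\big[\langle r,\hat\Theta^*[\phi_i]\rangle^2\big]=\sum_{i=1}^p\|\hat\Theta^*[\phi_i]\|^2 .$$

We have $\hat A[\phi_i](z)=\mathbb E[\phi_i(z)-\gamma\phi_i(z')\,|\,z]$, and $\|\phi_i\|=1$ implies $\mathcal S(\phi_i)=2-2\,\mathbb E[\phi_i(z)\phi_i(z')]$. By Jensen's inequality,

$$\|\hat A[\phi_i]\|^2\le\mathbb E\big[(\phi_i(z)-\gamma\phi_i(z'))^2\big]=1+\gamma^2-2\gamma\,\mathbb E[\phi_i(z)\phi_i(z')]=(1-\gamma)^2+\gamma\,\mathcal S(\phi_i).$$

By (1), $\langle\hat\Theta^*[\phi_i],\hat A[\phi_i]\rangle=\langle\phi_i,\phi_i\rangle=1$. The Cauchy-Schwarz inequality in $L^2(\mathcal Z,\xi)^p$ now yields

$$p^2=\Big(\sum_{i=1}^p\big\langle\hat\Theta^*[\phi_i],\hat A[\phi_i]\big\rangle\Big)^2\le\Big(\sum_{i=1}^p\|\hat\Theta^*[\phi_i]\|^2\Big)\Big(\sum_{i=1}^p\|\hat A[\phi_i]\|^2\Big)\le-J(\phi)\,D(\phi).$$

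Division by $D(\phi)>0$ proves the bound. As $\gamma>0$, the bound is a strictly increasing function of $\sum_i\mathcal S(\phi_i)$, so the two have the same admissible minimizers. ■

*Corollary 2 (restated): For linear $\mathcal F\ni\mathbf 1$, an SFA solution $\phi$ together with $\mathbf 1$ minimizes the bound among orthonormal $(p+1)$-tuples in $\mathcal F$.*

**Proof** Let $\psi_0,\dots,\psi_p\in\mathcal F$ be orthonormal with span $V$. The sum $\sum_i\mathcal S(\psi_i)$ is the trace of the quadratic form $\mathcal S$ on $V$, so it is the same for all orthonormal bases of $V$. The zero mean functions in $V$ form a subspace of dimension at least $p$. We may therefore choose the basis so that $(\psi_1,\dots,\psi_p)$ is admissible. Since $\mathcal S(\psi_0)\ge0=\mathcal S(\mathbf 1)$,

$$\sum_{i=0}^p\mathcal S(\psi_i)\ge\mathcal S(\mathbf 1)+\sum_{i=1}^p\mathcal S(\phi_i).$$

The bound increases with this sum. ■

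*Proposition 3 (restated): At total slowness $ps$, the supremum of $J$ is $-p/\big((1-\gamma)^2+\gamma s\big)$.*

**Proof** By Theorem 1 the supremum is at most this value. For the converse, take $\lambda$ with $|1-s/2|<\lambda<1$. Choose $\alpha$ and $\sigma>0$ such that $\lambda\cos\alpha=1-s/2$ and $e^{-\sigma^2/2}=\lambda$. On the torus $(\mathbb R/2\pi\mathbb Z)^p$ consider the chain

$$z_j'=z_j+\alpha+\sigma n_j,\qquad j=1,\dots,p,$$

with independent standard normal $n_j$. It preserves the uniform distribution, and it is ergodic because its transition density is bounded away from zero. The features $\phi_j(z):=\sqrt2\cos z_j$ are orthonormal and have zero mean.

The adjoint $\hat P^*$ averages over the opposite increments and thus multiplies $e^{\mathrm iz_j}$ by $\lambda e^{-\mathrm i\alpha}$. Taking real parts,

$$\hat P^*[\phi_j](z)=\sqrt2\,\lambda\cos(z_j-\alpha),\qquad\hat\Theta^*[\phi_j](z)=\sqrt2\,\operatorname{Re}\frac{e^{\mathrm iz_j}}{1-\gamma\lambda e^{-\mathrm i\alpha}}.$$

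It follows that $\mathcal S(\phi_j)=2-2\lambda\cos\alpha=s$ and

$$J(\phi)=-\frac{p}{|1-\gamma\lambda e^{-\mathrm i\alpha}|^2}=-\frac{p}{(1-\gamma)^2+\gamma s-\gamma^2(1-\lambda^2)}.$$

Letting $\lambda\to1$ completes the proof. ■

*Proposition 4 (restated): The maximizers of $\|\hat\Theta^*[h]\|$, the minimizers of $\|\hat A^*[h]\|$ and the minimizers of $\mathcal S(h)$ can form pairwise disjoint sets.*

**Proof** On $\mathcal Z=\{-1,1\}^2$, move from $(a,b)$ to $(b,c)$, where $c$ is an independent fair sign. The state is uniform after two steps, so the chain is ergodic with uniform $\xi$. Put $f(a,b):=a$ and $g(a,b):=b$. The operator $\hat P$ maps the orthonormal basis $\mathbf 1,f,g,fg$ to $\mathbf 1,g,0,0$. Hence $\hat P^*[g]=f$ and $\hat P^*[f]=0$.

Let $\mathcal F$ be the span of $f$ and $g$. For $h=f\cos\theta+g\sin\theta$ we get $\hat\Theta^*[h]=h+\gamma f\sin\theta$ and $\hat A^*[h]=h-\gamma f\sin\theta$. Therefore

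$$\begin{aligned}
\|\hat\Theta^*[h]\|^2&=1+\tfrac{\gamma^2}2+\gamma\sin2\theta-\tfrac{\gamma^2}2\cos2\theta,\\
\|\hat A^*[h]\|^2&=1+\tfrac{\gamma^2}2-\gamma\sin2\theta-\tfrac{\gamma^2}2\cos2\theta,\\
\mathcal S(h)&=2-\sin2\theta.
\end{aligned}$$

Maximizers of the first expression have $\cos2\theta<0$, minimizers of the second have $\cos2\theta>0$, and minimizers of the third have $\cos2\theta=0$. ■

## References

L. Baird. Residual algorithms: reinforcement learning with function approximation. In *International Conference on Machine Learning*, 1995.

G. D. Birkhoff. Proof of the ergodic theorem. *Proceedings of the National Academy of Sciences*, 17(12):656–660, 1931.

W. Böhmer, S. Grünewälder, Y. Shen, M. Musial, and K. Obermayer. Construction of approximation spaces for reinforcement learning. *Journal of Machine Learning Research*, 14:2067–2118, 2013.

S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22:33–57, 1996.

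T. Giorgi, P. Olivieri, K. Jiang, L. Toni, and M. Papini. Impact of connectivity on Laplacian representations in reinforcement learning. arXiv:2603.08558, 2026.

C. Le Lan, S. Tu, M. Rowland, A. Harutyunyan, R. Agarwal, M. G. Bellemare, and W. Dabney. Bootstrapped representations in reinforcement learning. In *International Conference on Machine Learning*, 2023.

C. Lyle, M. Rowland, G. Ostrovski, and W. Dabney. On the effect of auxiliary tasks on representation dynamics. In *International Conference on Artificial Intelligence and Statistics*, 2021.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.

L. Wiskott and T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. *Neural Computation*, 14(4):715–770, 2002.
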